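# Which Domains Admit Hankel–Toeplitz Kernel Precision Matrices?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert-space Gaussian process (HGP) projects a Gaussian process onto $M$ Laplace eigenfunctions of a domain in $\mathbb R^D$. For a box, Viset, Kullberg, Wesel and Solin showed that the $M\times M$ precision matrix is determined exactly by $3^DM$ sums over the data. In this paper, we find the optimal form of this reduction and the domains on which it holds. On every alcove of a reflection group, a class that includes boxes, $(2^D+o(1))M$ sums suffice. No bounded domain allows fewer, and among piecewise analytic domains only alcoves attain this count. For polygons we prove a sharp dichotomy: rectangles and three triangles need $(4+o(1))M$ numbers, and every other polygon needs $\Theta(M^2)$. If one angle is an irrational multiple of $\pi$, all $M(M+1)/2$ products of eigenfunctions are linearly independent.

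## 1 Introduction

Gaussian process (GP) regression on $N$ observations costs $O(N^3)$ operations. Approximating the kernel with $M$ basis functions lowers this to $O(NM^2+M^3)$, where the first term pays for the *precision matrix* $\Phi^\top\Phi$. In the HGP of Solin and Särkkä (2020), the basis functions are Dirichlet eigenfunctions of a domain $\Omega\subset\mathbb R^D$ that contains the inputs. Boxes are the usual choice, but other shapes occur, such as hexagonal prisms in magnetic field mapping (Kok and Solin, 2018).

Viset et al. (2024) gave sufficient conditions for the precision matrix of a tensor-product basis to have Hankel–Toeplitz structure. For the HGP on a box, their theorem represents it by $3^DM$ numbers, computed in $O(NM)$ operations without approximation. They asked whether the result extends to further bases.

In this paper, we study the least number $R$ of sums that represent the HGP precision matrix exactly. Our contributions are the following.

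- We extend the reduction from boxes to all alcoves, which need not be products, and lower the count to $(2^D+o(1))M$ (Theorem 1).
- We prove a converse for polygons. Unless the polygon is an alcove, $R=\Theta(M^2)$, so no exact compression saves more than a constant factor (Theorem 2).
- We show that $2^D$ is the best constant over all bounded domains, and that it characterizes alcoves among piecewise analytic domains (Theorem 3 and Corollary 3).

Theorem 1 follows quickly from classical formulas. The main work lies in Theorems 2 and 3.

## 2 Background

Let $\Omega\subset\mathbb R^D$ be bounded, open and connected. Let $\phi_1,\phi_2,\dots$ be its real orthonormal Dirichlet eigenfunctions, with $-\Delta\phi_j=\lambda_j^2\phi_j$. The HGP with cutoff $\lambda$ keeps the $M$ functions with $\lambda_j\le\lambda$. By Weyl's law, $M\asymp\lambda^D$. All asymptotic statements refer to $\lambda\to\infty$ with $\Omega$ fixed.

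Write $\boldsymbol\phi=(\phi_1,\dots,\phi_M)^\top$. With prior weights $\boldsymbol\Lambda$ and noise variance $\sigma^2$, inference requires the inverse of $\Phi^\top\Phi+\sigma^2\boldsymbol\Lambda^{-1}$, where

$$\Phi^\top\Phi=\sum_{n=1}^N\boldsymbol\phi(x_n)\boldsymbol\phi(x_n)^\top .$$

### 2.1 The Size of an Exact Representation

Let $V$ be the complex span of $\phi_1,\dots,\phi_M$. For spaces of functions $U,U'$, let $UU'$ be the span of all products $uu'$. Define

$$\mathcal S=\operatorname{span}_{\mathbb C}\{\boldsymbol\phi(x)\boldsymbol\phi(x)^\top:x\in\Omega\},\qquad R=\dim\mathcal S=\dim V^2 .$$

The number $R$ does not depend on the basis of $V$. It measures storage, even for nonlinear encodings.

**Lemma 1.** *There are $R$ entries of $\Phi^\top\Phi$ of which all the others are fixed linear combinations. Conversely, if $N\ge R$ and a continuous map $\Omega^N\to\mathbb R^{m}$ determines $\Phi^\top\Phi$, then $m\ge R-1$.*

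*Proof.* See Appendix A. ∎

## 3 Methods

We first describe the domains involved, then develop two tools for lower bounds, and finally state and prove the three theorems.

### 3.1 Alcoves and Ridges

An *alcove* is a bounded convex polytope whose dihedral angles all have the form $\pi/n$ with $n$ an integer. The planar alcoves are the rectangles and the triangles with angles $(\frac\pi3,\frac\pi3,\frac\pi3)$, $(\frac\pi2,\frac\pi4,\frac\pi4)$ and $(\frac\pi2,\frac\pi3,\frac\pi6)$.

A boundary point is *analytic* if, near it, $\Omega$ is one side of a real-analytic hypersurface. Eigenfunctions extend analytically across such points (Morrey and Nirenberg, 1957).

A boundary point is a *ridge point of angle* $\alpha\in(0,2\pi)$ if, near it, $\Omega$ is the wedge $0<\theta<\alpha$ in cylindrical coordinates $(r,\theta,y)$ centered at the point, with $y\in\mathbb R^{D-2}$. Put $\nu=\pi/\alpha$. By separation of variables, each $v\in V$ has a convergent local expansion

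$$v=\sum_{\beta\in\mathbb N^{D-2},\ j\ge0,\ k\ge1}c_{\beta jk}\,y^\beta r^{2j+k\nu}\sin(k\nu\theta). \tag{1}$$

The displayed term has degree $|\beta|+2j+k\nu$.

### 3.2 Leading Terms

Fix a point $p$ that is interior, analytic or a ridge point. Expand functions at $p$ by Taylor series or by (1). The *order* of a nonzero function is the lowest degree that occurs, and its *leading form* is the part of that degree. For a space $U$, let $\operatorname{gr}U$ be the span of the leading forms of its elements. Leading forms multiply, so

$$\dim\operatorname{gr}V=M,\qquad R\ge\dim\operatorname{gr}(V^2)\ge\dim(\operatorname{gr}V)^2 .$$

**Lemma 2.** *For each $\varepsilon>0$ there is a $C$ such that, for large $\lambda$, the functions in $V$ of order greater than $C\lambda$ at $p$ form a space of dimension at most $\varepsilon\lambda^D$.*

Call a set $A\subset\mathbb N^D$, depending on $\lambda$, *tight* if for each $\varepsilon>0$ there is a $C$ with $|A\setminus[0,C\lambda]^D|\le\varepsilon\lambda^D$ for large $\lambda$. Under any monomial order, a graded subspace of $\operatorname{gr}V$ has as many leading exponents in each degree as it has dimensions. By Lemma 2, these exponents form a tight set.

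**Lemma 3.** *If $A,B$ are nonempty and tight, with $|A|/M\to a$ and $|B|/M\to b$ along a sequence of cutoffs, then along that sequence*

$$\liminf|A+B|/M\ge(a^{1/D}+b^{1/D})^D .$$

**Lemma 4.** *At a ridge point, for each fixed $k\ge1$, the function $r^{k\nu}\sin(k\nu\theta)$ belongs to $\operatorname{gr}V$ for large $\lambda$.*

These three lemmas are proved in Appendix B.

### 3.3 Continuation Around a Corner

Let $\Omega\subset\mathbb C$ be a polygon, not necessarily convex, and fix a corner with $\nu\notin\mathbb Z$. Call an index $k$ *singular* if $k\nu\notin\mathbb Z$. Call $v\in V$ *regular* if no singular index occurs in (1).

In this subsection, $\phi_1,\dots,\phi_M$ may be any basis of $V$ that consists of eigenfunctions. If $\phi_j$ is not regular, let $k_j$ be the least singular index that occurs in it.

The next lemma produces many elements of $\mathcal S$ from the jumps of the eigenfunctions around mirror images of the corner.

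**Lemma 5.** *For each $L$ there are a point $x_0\in\Omega$ and $\mathbb C^M$-valued functions $\mathbf f_1,\dots,\mathbf f_L,\mathbf g$ of $(z,w)$, holomorphic near $(x_0,\bar x_0)$, with each $\mathbf f_l$ entire in $w$, such that the following hold.*

1. *$\mathbf f_l\mathbf g^\top+\mathbf g\mathbf f_l^\top$ takes values in $\mathcal S$.*
2. *For $c\in\mathbb C^M$, each of the conditions $c^\top\mathbf f_l\equiv0$ and $c^\top\mathbf g\equiv0$ is equivalent to $c^\top\boldsymbol\phi$ being regular.*
3. *As $w\to\infty$ along a suitable ray, for each non-regular $\phi_j$,*
$$f_{lj}(x_0,w)=(1+o(1))\,c_lc'_j\,|w|^{-1/4-k_j\nu/2}\,\omega_l^{k_j}\exp\!\big(\lambda_j\tau_l|w|^{1/2}\big).$$
*Here $c_l,c'_j,\omega_l$ are nonzero constants, the $\omega_l$ are distinct, and the real parts of the $\tau_l$ are distinct.*

*Proof.* **Step 1: mirror images of the corner.** Near the corner, an eigenfunction $\phi$ of frequency $\mu$ has the Bessel expansion

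$$\phi=\sum_{k\ge1}a_k\,r^{k\nu}E_{k\nu}(r^2)\sin(k\nu\theta),\qquad E_s(u)=\sum_{m\ge0}\frac{(-\mu^2u/4)^m}{m!\,(s+1)\cdots(s+m)}, \tag{2}$$

with $|a_k|\le C\delta^{-k\nu}$ for some $\delta>0$. The series continues $\phi$ to $0<r<\delta$ and all real $\theta$.

Odd reflection in the sides continues it further along the whole ray of angle $\theta$, unless the corresponding billiard trajectory hits a vertex. This happens for only countably many $\theta$. Discard these angles and their translates by $2\pi\mathbb Z$.

The remaining rays with $0<\theta<\alpha$ fill a set of infinite area. Folding them into billiard trajectories maps this set to $\Omega$ by piecewise isometries. Since $\Omega$ has finite area, some $x_0\in\Omega$ has at least $L$ preimages.

Unfold these $L$ trajectories backwards from $x_0$. They become straight segments from $x_0$ to points $p_1,\dots,p_L$. These points are distinct, because a trajectory from $x_0$ is determined by its direction and length. Every eigenfunction continues analytically along the loop $\ell_l$ that follows the $l$-th segment, circles $p_l$ once counterclockwise, and returns. Near $p_l$ it is given, up to a sign independent of $\phi$, by (2) in polar coordinates about $p_l$, with $\theta$ replaced by some $\theta-\theta_l$.

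These properties survive a small move of $x_0$. We may therefore assume that the distances $|x_0-p_l|$ are distinct.

**Step 2: complexification.** We use a construction of Vekua (1967). Let $X$ be the universal cover of the surface over $\mathbb C$ to which $\boldsymbol\phi$ continues real-analytically. Let $\zeta:X\to\mathbb C$ be the projection. For $z,w\in\mathbb C$ put

$$\mathcal R=E_0\big((z-\zeta)(w-\bar\zeta)\big),\qquad \Theta_{z,w}=\mathcal R\,\partial\phi\,d\zeta+\phi\,\bar\partial\mathcal R\,d\bar\zeta .$$

Both $\phi$ and $\mathcal R$ solve $4\partial\bar\partial u=-\mu^2u$, so the form $\Theta_{z,w}$ is closed. For $\xi,\eta\in X$, define

$$\hat\phi(\xi,\eta)=\phi(\eta)+\int_\eta^\xi\Theta_{z,w},\qquad z=\zeta(\xi),\quad w=\overline{\zeta(\eta)}. \tag{3}$$

We have $\bar\partial\mathcal R=0$ where $\zeta=z$, and $\mathcal R=1$ where $\bar\zeta=w$. Hence $\hat\phi$ is holomorphic in $\xi$ and antiholomorphic in $\eta$. Also $\hat\phi(\xi,\xi)=\phi(\xi)$. Such a function is determined by its values on any open part of the diagonal. Consequently $\hat{\boldsymbol\phi}\hat{\boldsymbol\phi}^\top\in\mathcal S$ on all of $X\times X$.

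Take $\xi,\eta$ near $x_0$, and let $\xi_l,\eta_l$ be their continuations along $\ell_l$. Define, componentwise,

$$f_l(z,w)=\int_\xi^{\xi_l}\Theta_{z,w},\qquad g(z,w)=\phi(\eta_1)-\phi(\eta)-\int_\eta^{\eta_1}\Theta_{z,w}.$$

The function $f_l$ is entire in $w$. By (3), the values of $\hat{\boldsymbol\phi}$ at $(\xi,\eta)$, $(\xi_l,\eta)$, $(\xi,\eta_1)$ and $(\xi_l,\eta_1)$ are

$$\hat{\boldsymbol\phi},\qquad\hat{\boldsymbol\phi}+\mathbf f_l,\qquad\hat{\boldsymbol\phi}+\mathbf g,\qquad\hat{\boldsymbol\phi}+\mathbf f_l+\mathbf g .$$

Combine their outer squares with signs $+,-,-,+$. The result is $\mathbf f_l\mathbf g^\top+\mathbf g\mathbf f_l^\top$, which proves part 1.

**Step 3: the jumps near the corner.** Slide $\xi$ and $\eta$ along the segment towards $p_l$, and put $Z=z-p_l$ and $W=w-\bar p_l$. There, by (2),

$$\hat\phi=\pm\frac1{2\mathrm i}\sum_ka_k\big(e^{-\mathrm ik\nu\theta_l}Z^{k\nu}-e^{\mathrm ik\nu\theta_l}W^{k\nu}\big)E_{k\nu}(ZW).$$

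Hence $f_l$ continues to

$$f_l=\sum_kb_kZ^{k\nu}E_{k\nu}(ZW),\qquad b_k=\pm\frac{a_k}{2\mathrm i}\,(e^{2\pi\mathrm ik\nu}-1)\,e^{-\mathrm ik\nu\theta_l}. \tag{4}$$

At real points, where $W=\bar Z$, this replaces $\sin(k\nu(\theta-\theta_l))$ by a multiple of $e^{\mathrm ik\nu\theta}$. The multiplier does not depend on the eigenfunction, and it is nonzero exactly for singular $k$. The same holds for $g$ near $p_1$, with $e^{-\mathrm ik\nu\theta}$. This proves part 2.

**Step 4: asymptotics.** Let $h(Z)=f_l(z,\bar p_l)$, which equals $\sum_kb_kZ^{k\nu}$ for small $Z$. Integrating term by term with the beta integral turns (4) into

$$f_l=\int_0^1Zh'(Zu)\,I_0\big(\mu\sigma\sqrt{1-u}\big)\,du,\qquad\sigma^2=-ZW,$$

where $I_0$ is the modified Bessel function. Both sides continue along the segment and are entire in $w$. The identity therefore holds at $z=x_0$ for all $w$.

Take $\phi=\phi_j$ and $s=k_j\nu$. The factor $Zh'(Zu)$ is continuous on $(0,1]$ and asymptotic to $b_{k_j}sZ^su^{s-1}$ as $u\to0$. Since $I_0(x)\sim e^x/\sqrt{2\pi x}$, Watson's lemma gives

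$$f_l\sim b_{k_j}\Gamma(s+1)\,(2\pi\mu\sigma)^{-1/2}\,(2/\mu)^s\,Z^s\sigma^{-s}e^{\mu\sigma}$$

as $\sigma\to\infty$ in a closed subsector of $\operatorname{Re}\sigma>0$.

On the ray $\arg w=\psi$ we have $\sigma=\tau_l|w|^{1/2}+o(1)$, where $\tau_l^2=(p_l-x_0)e^{\mathrm i\psi}$. Moreover,

$$2(\operatorname{Re}\tau_l)^2=|p_l-x_0|+\operatorname{Re}\big((p_l-x_0)e^{\mathrm i\psi}\big).$$

For all but finitely many $\psi$, the numbers $\operatorname{Re}\tau_l$ can thus be taken positive and distinct. Part 3 follows with $\omega_l=e^{-\mathrm i\nu\theta_l}(x_0-p_l)^\nu\tau_l^{-\nu}$. These numbers have the distinct moduli $|x_0-p_l|^{\nu/2}$. ∎

### 3.4 Main Results

We begin with the upper bound, which uses two classical facts about an alcove.

First, for a suitable origin, the reflections in its faces generate a semidirect product of a lattice and a finite reflection group $\mathcal W$. The alcove is a fundamental domain for this group (Coxeter, 1934).

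Second, let $P$ be $2\pi$ times the dual lattice, and define

$$S_k(x)=\sum_{w\in\mathcal W}\det(w)\,e^{\mathrm i\langle wk,x\rangle},\qquad C_k(x)=\sum_{w\in\mathcal W}e^{\mathrm i\langle wk,x\rangle}.$$

The functions $S_k$, with $k\in P$ in a fixed open chamber of $\mathcal W$, form a complete orthogonal system of Dirichlet eigenfunctions with frequencies $|k|$ (Bérard, 1980). A real basis is obtained by taking real and imaginary parts.

**Theorem 1.** *Let $\Omega$ be an alcove, and put $\gamma_q=\sum_{n=1}^NC_q(x_n)$. Then*

$$\sum_{n=1}^NS_k(x_n)\overline{S_l(x_n)}=\sum_{w\in\mathcal W}\det(w)\,\gamma_{k-wl}. \tag{5}$$

*The precision matrix is determined by $(2^D+o(1))M$ of the sums $\gamma_q$, so $R\le(2^D+o(1))M$. For fixed $D$, these sums take $O(NM)$ operations to compute, and the matrix takes $O(M^2)$ operations to assemble.*

*Proof.* In $S_k\overline{S_l}=\sum_{u,v}\det(uv)e^{\mathrm i\langle uk-vl,x\rangle}$, substitute $v=uw$. This gives $\sum_w\det(w)C_{k-wl}$, and hence (5).

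Only indices $q\in P$ with $|q|\le2\lambda$ occur, and $\gamma_q$ depends only on the orbit of $q$. The orbits correspond to the points of $P$ in a closed chamber with $|q|\le2\lambda$. The number $M$ counts the points in the open chamber with $|q|\le\lambda$. The ratio of the two counts tends to $2^D$. Each $C_q(x_n)$, and each entry (5), is a sum of $|\mathcal W|$ terms. ∎

For $D=1$, the two terms of (5) are a Toeplitz and a Hankel matrix. The better constant also holds under the abstract hypothesis of the second theorem of Viset et al. (2024), whose count is $\prod_d3m_d$.

**Corollary 1.** *Suppose that the factors of a tensor-product basis satisfy $\phi^{(d)}_i\phi^{(d)}_j=g^{(d)}_{i+j}-g^{(d)}_{i-j}$ for $1\le i,j\le m_d$. Then $\prod_d(2m_d-1)$ sums determine the precision matrix linearly. For the sine basis on a box, no fewer do.*

*Proof.* See Appendix C. ∎

The second theorem shows that on all other polygons the saving disappears.

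**Theorem 2.** *Let $\Omega$ be a polygon that is not an alcove. Then there is a $c>0$ such that $R\ge cM^2$ for all large $\lambda$. If some angle of $\Omega$ is an irrational multiple of $\pi$, then $R=M(M+1)/2$ for every $\lambda$.*

*Proof.* Some corner has $\nu\notin\mathbb Z$. Let $V_{\rm reg}\subset V$ be the space of functions that are regular at this corner, and let $n$ be its codimension. We first prove

$$R\ge n(n+1)/2. \tag{6}$$

The Laplacian preserves each angular mode, so it preserves $V_{\rm reg}$. Hence $V_{\rm reg}$ is spanned by eigenfunctions. By Gaussian elimination in each eigenspace, choose a basis of eigenfunctions with two properties:

- $\phi_{n+1},\dots,\phi_M$ span $V_{\rm reg}$;
- among $\phi_1,\dots,\phi_n$, functions of equal frequency have different indices $k_j$.

Let $K=\max_jk_j$, and apply Lemma 5 with $L=nK$. By part 2, the functions $\mathbf f_l$ and $\mathbf g$ take values in $F=\mathbb C^n\times\{0\}$.

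Number the $\mathbf f_l$ so that $\operatorname{Re}\tau_l$ increases, and cut the indices $l$ into consecutive blocks of length $K$. Let $\mu_1<\mu_2<\cdots$ be the distinct frequencies of $\phi_1,\dots,\phi_n$. On block $b$, the Vandermonde matrix $(\omega_l^k)_{l,\,1\le k\le K}$ is invertible. We can therefore select rows from this block so that the square matrix $(\omega_l^{k_j})$, with columns $\{j\le n:\lambda_j=\mu_b\}$, is invertible. In total we select $n$ rows.

Expand the determinant of the resulting $n\times n$ matrix $(f_{lj}(x_0,w))$, using part 3. All terms carry the same power of $|w|$. By the rearrangement inequality, the exponential rate is largest exactly for the permutations that match each block $b$ with the frequency $\mu_b$. These terms share one exponential factor. Their leading coefficients add up to a nonzero multiple of the product of the selected Vandermonde minors. Hence the determinant is not identically zero.

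It follows that $\mathbf f_1,\dots,\mathbf f_L$ span $F$ at every point of a dense open subset of a neighborhood of $(x_0,\bar x_0)$. At these points, part 1 gives $u\mathbf g^\top+\mathbf gu^\top\in\mathcal S$ for all $u\in F$. By part 2, the values of $\mathbf g$ at these points span $F$. Thus $\mathcal S$ contains every symmetric matrix supported on the first $n$ coordinates, which proves (6).

If $\nu$ is irrational, every index is singular, so $n=M$. This proves the second assertion.

In general, it remains to show that $n\ge c_1\lambda^2$ for some $c_1>0$. Choose $\delta$ so that $\Omega$ coincides with the sector for $r<\delta$. Consider the functions

$$\sin(2\pi mr/\delta)\sin(k\nu\theta)\qquad\text{on }\ \delta/2<r<\delta,$$

extended by zero, with $1\le m,k\le c_0\lambda$ and $k$ singular. At least half of these $k$ are singular. The functions therefore span a space $T\subset H_0^1(\Omega)$ of dimension $\asymp\lambda^2$, and $T$ is orthogonal to $V_{\rm reg}$.

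For small $c_0$, every $u\in T$ satisfies $\|\nabla u\|\le\lambda\|u\|$. A nonzero function orthogonal to $V$ cannot satisfy this inequality. Orthogonal projection therefore embeds $T$ in $V\cap V_{\rm reg}^\perp$, so $n\ge\dim T$. ∎

**Corollary 2.** *If $\Omega\subset\mathbb R^D$ is the product of a box and a polygon that is not an alcove, then $R\asymp M^{1+2/D}$. In particular, a hexagonal prism has $R\asymp M^{5/3}$.*

*Proof.* See Appendix C. ∎

The third theorem applies in every dimension.

**Theorem 3.** *Let $\Omega\subset\mathbb R^D$ be bounded, open and connected, and put $\rho=\liminf R/M$.*

*(a) We always have $\rho\ge2^D$.*

*(b) If the second fundamental form is nonzero at some analytic boundary point, then $\rho\ge2^{D+1}$.*

*(c) If some ridge point has $\nu\notin\mathbb Z$, then $\rho>2^D$. If this $\nu$ is irrational, then $\rho=\infty$.*

*Proof.* **(a)** Let $A$ be the set of leading exponents of $\operatorname{gr}V$ at an interior point. It is tight and has $M$ elements. Every element of $A+A$ is a leading exponent of $(\operatorname{gr}V)^2$. Lemma 3 now gives the claim.

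**(b)** We show that curvature adds a second copy of $A+A$.

*Choice of the point.* For fixed $d$ and $\lambda$, the dimension of $\{v\in V:\operatorname{ord}_pv\ge d\}$ is locally constant for $p$ on the analytic boundary piece, outside a proper analytic subset. There are only countably many spaces $V$. So we can choose $p$ outside all these subsets, with a principal curvature $\kappa_1\ne0$.

Use the distance $t$ to the boundary, together with normal coordinates $y_1,\dots,y_{D-1}$ on the boundary along the principal directions at $p$.

A function $v\in V$ of order $d$ extends to a smooth family $v^{p'}\in V$ of order at least $d$ at nearby boundary points $p'$. Differentiate this family with respect to $p'$ in the direction $y_1$. The result is an element of $V$ of order at least $d-1$, and its part of degree $d-1$ is $-\partial_{y_1}$ of the leading form of $v$. Hence $\operatorname{gr}V$ is closed under $\partial_{y_1}$.

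*The first two terms of $v$.* In these coordinates $\Delta=\Delta_0+\Delta_1+\cdots$, where

$$\Delta_0=\partial_t^2+\sum_a\partial_{y_a}^2,\qquad\Delta_1=2t\mathcal K-H\partial_t,\qquad\mathcal K=\sum_a\kappa_a\partial_{y_a}^2,\qquad H=\sum_a\kappa_a .$$

The omitted terms do not lower degrees. Below, "odd" and "even" refer to the variable $t$. A polynomial $h$ is odd if and only if $\Delta_0^mh|_{t=0}=0$ for all $m\ge0$.

On odd polynomials, define

$$Q\big(t^jh(y)\big)=\frac{t^{j+3}\,\mathcal Kh}{2(j+2)},\qquad Q'=\frac H2\,t-Q .$$

Both operators return even polynomials that vanish at $t=0$. Direct computation gives $[\Delta_0,Q]=2t\mathcal K$, and hence $[\Delta_0,Q']=-\Delta_1$.

Let $v=v_d+v_{d+1}+\cdots\in V$. Every $\Delta^mv$ vanishes at $t=0$. The two lowest degrees of this identity read

$$\Delta_0^mv_d\big|_{t=0}=0,\qquad\Big(\Delta_0^mv_{d+1}+\sum_{i<m}\Delta_0^i\Delta_1\Delta_0^{m-1-i}v_d\Big)\Big|_{t=0}=0 .$$

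The first says that $v_d$ is odd. By the commutator formula, the second says that $v_{d+1}-Q'v_d$ is odd.

*Products.* On $\operatorname{gr}V\otimes\operatorname{gr}V$, define

$$\pi_0(u\otimes v)=uv,\qquad\pi_1(u\otimes v)=(Qu)v+u(Qv).$$

The image of $\pi_0$ is even and lies in $\operatorname{gr}(V^2)$. Let $c\in\ker\pi_0$ be homogeneous of degree $d$. Lift it to $V\otimes V$ and multiply. The product has order at least $d+1$, and the odd part of its term of degree $d+1$ is

$$Ht\,\pi_0(c)-\pi_1(c)=-\pi_1(c).$$

Therefore

$$R\ge\operatorname{rank}\pi_0+\dim\pi_1(\ker\pi_0)=\operatorname{rank}(\pi_0,\pi_1).$$

*Reduction to monomials.* Scale the variables by powers of a parameter $\epsilon$, with rationally independent exponents, the exponent of $y_1$ being the largest. As $\epsilon\to0$, the scaled space $\operatorname{gr}V$ tends to a span of monomials. Their exponents form a tight set $A$ of size $M$. This set is closed under lowering a positive exponent of $y_1$.

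After multiplication by a scalar, the scaled operator $Q$ tends to the operator that sends $y^\beta t^j$ to

$$q(\beta,j)\,y^{\beta-2e_1}t^{j+3},\qquad q(\beta,j)=\frac{\beta_1(\beta_1-1)}{j+2}.$$

Rank cannot increase in the limit. For the limiting map, a point $s\in A+A$ contributes $2$ to the rank whenever $q(a)+q(b)$ is not constant over the representations $s=a+b$ with $a,b\in A$.

Let $A'$ consist of the points of $A$ whose $y_1$-exponent is at least $2$. Tightness gives $|A'|=M-o(M)$. For $a,b\in A'$, the point $a+b-2e_1$ has the three representations

$$(a-ie_1)+\big(b-(2-i)e_1\big),\qquad i=0,1,2.$$

The corresponding sum of values of $q$ is strictly convex in $i$, so it is not constant. Hence $R\ge2|A'+A'|$, and Lemma 3 gives (b).

**(c)** Put $\zeta=r^\nu e^{\mathrm i\nu\theta}$, and let a star denote the substitution $\theta\mapsto-\theta$. By (1),

$$G:=\operatorname{gr}V=\{h-h^*:h\in\mathcal H\},$$

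where $\mathcal H$ is an $M$-dimensional graded space of polynomials in $(y,r^2,\zeta)$ that are divisible by $\zeta$.

*Irrational $\nu$.* The degree of a term determines its exponent $k$ of $\zeta$, so $\mathcal H=\bigoplus_k\mathcal H_k$. Fix $L$. By tightness, $\bigoplus_{k>L}\mathcal H_k$ has dimension $M-o(M)$.

The monomials in $y,r^2,\zeta,\zeta^*$ are linearly independent functions. For $h_1,\dots,h_L\in\bigoplus_{k>L}\mathcal H_k$, consider

$$\sum_{i=1}^L\big(\zeta^i-\zeta^{*i}\big)\big(h_i-h_i^*\big)\in G^2 .$$

Its coefficient of $\zeta^{*i}$ is $-h_i$ for $1\le i\le L$. Hence $R\ge L(M-o(M))$ for every $L$.

*Rational $\nu$.* Let $m\ge2$ be the denominator of $\nu$. The degree modulo $1$ determines $k$ modulo $m$. Thus $\mathcal H=\bigoplus_{a\in\mathbb Z/m}\mathcal H_a$, and correspondingly $G=\bigoplus_aG_a$. By Lemma 4, every $G_a$ is nonzero for large $\lambda$.

Order monomials first by the exponent of $\zeta$, largest first, and then lexicographically. Let $A_a$ be the set of leading exponents of $\mathcal H_a$. The terms of highest angular frequency in a product $(h-h^*)(h'-h'^*)$ are those of $hh'$. Hence $\dim G_aG_b\ge|A_a+A_b|$.

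Suppose that $R/M\to2^D$ along a sequence of cutoffs. Pass to a subsequence on which $\dim G_a/M\to x_a$, so that $\sum_ax_a=1$. For fixed $a$, the spaces $G_aG_b$ lie in different degrees modulo $1$. Lemma 3 therefore gives

$$\liminf\frac{\dim G_aG}{M}\ge\sum_b\big(x_a^{1/D}+x_b^{1/D}\big)^D. \tag{7}$$

Choose $a$ with $x_a$ largest. The right side of (7) exceeds $2^D$ unless all $x_b$ equal $1/m$. So they all do, and (7) with $a=0$ gives $\dim G_0G\ge(2^D-o(1))M$.

Call a term $y^\beta r^de^{\mathrm il\nu\theta}$ *mixed* if neither $d-l\nu$ nor $d+l\nu$ is an even integer. The function $y^\beta r^{2j}\zeta^k\zeta^{*k'}$ is mixed exactly when $m$ divides neither $k$ nor $k'$. Hence $G_0G$ has no mixed terms.

For nonzero $h\in\bigoplus_{a\ne0}\mathcal H_a$, the mixed part of $(\zeta-\zeta^*)(h-h^*)$ is

$$-\zeta\zeta^*\big(h/\zeta+(h/\zeta)^*\big).$$

This is nonzero, because the functions $\cos((k-1)\nu\theta)$, $k\ge1$, are independent. Therefore

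$$R\ge\dim G_0G+M-\dim G_0\ge\big(2^D+1-1/m-o(1)\big)M,$$

which is a contradiction. ∎

Call a Lipschitz domain *piecewise analytic* if finitely many connected analytic hypersurface pieces, each open in the boundary, cover a dense part of the boundary.

**Corollary 3.** *A bounded, connected, piecewise analytic domain satisfies $\liminf R/M=2^D$ if and only if it is an alcove. In that case $R/M\to2^D$.*

*Proof.* See Appendix C. ∎

### 3.5 Outlook and Practical Use

On an alcove, one accumulates the sums $\gamma_q$ in one pass over the data and assembles the precision matrix by (5). The rest of HGP learning and inference is unchanged. On a box, Corollary 1 shrinks the stored tensor by a factor of about $(3/2)^D$.

When exact precision matrices are stored or exchanged between agents, the shape of the domain affects the order of the cost. A hexagonal prism needs $\Theta(M^{5/3})$ numbers. A prism over an equilateral triangle, which also tiles space, needs $(8+o(1))M$.

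The lower bounds concern exact storage. They do not rule out approximate compression, and they are not lower bounds on running time.

## 4 Related Work

The closest work is that of Viset et al. (2024), which gives sufficient conditions for tensor-product bases and no lower bounds. Greengard et al. (2023) use Toeplitz structure for equispaced Fourier features, and evaluate the entries approximately with the nonuniform FFT. The product formula behind Theorem 1 is standard for orbit functions (Klimyk and Patera, 2007).

Alcoves have been characterized by trigonometric or analytic eigenfunctions (McCartin, 2008; Rowlett et al., 2021). Those results concern the form of individual eigenfunctions. They do not limit the linear relations among products, which is what a storage bound requires.

Lu et al. (2019) show that products of eigenfunctions are approximately of low rank. Theorem 2 shows that the exact rank can be quadratic on a domain as simple as the regular hexagon. Exact independence is known in generic settings: for squares of eigenfunctions on generic domains (Privat and Sigalotti, 2010), and for products under generic metrics (Fürst et al., 2026). Theorem 2 applies to each individual polygon.

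Bounding the dimension of a product space by a sumset of leading exponents is an established method (Kaveh and Khovanskii, 2012; Bachoc et al., 2018). Couvreur and Zémor (2024) describe the spaces with $\dim V^2\le3\dim V-4$. By Theorem 3(a), large HGP bases with $D\ge2$ lie outside that range.

Several of our tools are borrowed. Lemma 2 uses the harmonic lift of sums of eigenfunctions, as in Jerison and Lebeau (1999). Lemma 3 is the compression argument of Green and Tao (2006). Lemma 4 is a Runge argument in the manner of Lax (1956). Formula (3) is Vekua's.

## 5 Conclusion

The Hankel–Toeplitz reduction of the HGP precision matrix extends from boxes to alcoves, where it needs $(2^D+o(1))M$ numbers. This count is optimal over all bounded domains. Among polygons, the alcoves are the only domains with subquadratic exact storage.

Two cases are settled only in part. For curved boundaries, and for general polytopes in dimension $D\ge3$ whose dihedral angles are all rational multiples of $\pi$, we prove only that non-alcoves have a strictly larger constant. We expect $R/M\to\infty$ there as well, but have not proved it.

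## Appendix

Appendix A proves Lemma 1, Appendix B proves Lemmas 2–4, and Appendix C proves the corollaries.

### A Proof of Lemma 1

Choose $R$ products $\phi_i\phi_j$ that form a basis of $V^2$. Their sums over the data determine all other entries linearly.

For the converse, choose real $\psi_1,\dots,\psi_{R-1}\in V^2$ such that no nontrivial linear combination is constant. Write $\boldsymbol\psi$ for the corresponding vector. Since $\Omega$ is connected, the partial derivatives $\partial_a\boldsymbol\psi(x)$, over all $a$ and $x$, span $\mathbb R^{R-1}$.

Choose $R-1$ points and directions at which these derivatives form a basis. Move one data point in each chosen direction and keep the other data points fixed. By the inverse function theorem, $\sum_n\boldsymbol\psi(x_n)$ is injective on an open set of these $R-1$ parameters. Any map that determines $\Phi^\top\Phi$ is then injective there too. If the map is continuous, invariance of domain gives $m\ge R-1$. ∎

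### B Proofs of Lemmas 2–4

For $v=\sum_jc_j\phi_j$, put

$$\tilde v(x,s)=\sum_jc_j\phi_j(x)\cosh(\lambda_js).$$

This function is harmonic on $\Omega\times\mathbb R$ and satisfies the Dirichlet condition. For $v\in V$, its $L^2$ norm on $\Omega\times(-1,1)$ is at most $2e^\lambda\|v\|$.

If $p$ is a ridge point, then near $(p,0)$ the function $\tilde v$ is an orthogonal sum of homogeneous harmonic functions on a wedge. Setting $s=0$ in this sum gives (1).

**Proof of Lemma 2.** Let $\|v\|=1$. On a fixed small ball about $p$, intersected with $\Omega$, the part of $v$ of degree $d$ is $O(e^\lambda2^{-d})$. At an interior or analytic point, this follows from the analyticity estimates for $\tilde v$ (Morrey and Nirenberg, 1957). At a ridge point, it follows from the orthogonal expansion above by shrinking the radius.

The number of degrees below $d$ grows polynomially in $d$. So if $v$ has order greater than $C\lambda$, then

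$$|v|=O\big(e^\lambda(2/3)^{C\lambda}\big)$$

on a fixed closed ball $B\subset\Omega$.

Let $E\subset\Omega$ be compact. By interior estimates for $\tilde v$, the function $v$ is holomorphic and $O(e^\lambda)$ on a fixed connected complex neighborhood of $E\cup B$. The two-constants theorem gives a $\vartheta\in(0,1)$, independent of $v$, $\lambda$ and $C$, such that

$$\sup_E|v|=O\big(e^\lambda(2/3)^{\vartheta C\lambda}\big).$$

Thus $\int_E|v|^2\le\frac12$ when $C$ and $\lambda$ are large.

Let $n$ be the dimension in question, and sum over an orthonormal basis of that space. The Dirichlet heat kernel is bounded by the free heat kernel. Using this at time $\lambda^{-2}$ gives

$$\frac n2\le\int_{\Omega\setminus E}\sum_{j\le M}\phi_j^2\le e\,(4\pi)^{-D/2}\lambda^D\,|\Omega\setminus E| .$$

It remains to choose $E$ with $|\Omega\setminus E|$ small enough. ∎

**Proof of Lemma 3.** If $a$ or $b$ is zero, use $|A+B|\ge\max(|A|,|B|)$. Otherwise, discard at most $\varepsilon\lambda^D$ points from each set so that both lie in $[0,C\lambda]^D$.

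Compress both sets along a coordinate, by replacing each line section with an initial segment of the same size. This does not increase $|A+B|$, because $|I+J|\ge|I|+|J|-1$ for nonempty finite sets $I,J\subset\mathbb Z$. After repeated compression, both sets are downward closed, and so is their sum.

Adding $\{0,1\}^D$ to this sum adds $O((C\lambda)^{D-1})$ points. The Brunn–Minkowski inequality for $A+[0,1]^D$ and $B+[0,1]^D$ gives

$$\big|A+B+\{0,1\}^D\big|\ge\big(|A|^{1/D}+|B|^{1/D}\big)^D .$$

Let $\lambda\to\infty$, and then $\varepsilon\to0$. ∎

**Proof of Lemma 4.** Let $B$ be a small ball about $(p,0)$, intersected with $\Omega\times\mathbb R$. Let $u_0=r^{k\nu}\sin(k\nu\theta)$. We claim that $u_0$ lies in the $L^2(B)$-closure of the span of the functions $\tilde\phi_j$, $j\ge1$.

Suppose that $h\in L^2(B)$ is real and orthogonal to every $\tilde\phi_j$. We must show that it is orthogonal to $u_0$, and we may assume that $h$ is even in $s$. Extend $h$ by zero, and solve $-\Delta U=h$ in $H_0^1(\Omega\times\mathbb R)$. The coefficient of $\phi_j$ in $U$ is

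$$U_j(s)=\frac1{2\lambda_j}\int e^{-\lambda_j|s-s'|}\,h_j(s')\,ds' .$$

By orthogonality, this vanishes when $|s|$ exceeds the radius of $B$. Outside $\bar B$, the function $U$ is harmonic, and each point is joined to the region of large $|s|$ by a vertical ray that avoids $\bar B$. Hence $U=0$ outside $\bar B$.

The function $u_0$ is harmonic near $\bar B$, has finite energy there, and vanishes on the faces. Green's formula gives $\int hu_0=\int\nabla U\cdot\nabla u_0=0$. This proves the claim.

Now project orthogonally onto the finite-dimensional space spanned by the homogeneous Dirichlet harmonic functions of degree at most $k\nu$. The image of the span of the $\tilde\phi_j$ is closed, so it contains $u_0$. Thus some finite combination $v$ of eigenfunctions satisfies $\tilde v=u_0+{}$terms of higher degree. Setting $s=0$ proves the lemma. ∎

### C Proofs of the Corollaries

**Proof of Corollary 1.** Drop the index $d$. For $i\ge j$,

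$$\phi_i\phi_j=\sum_{l=1}^j\big(g_{i-j+2l}-g_{i-j+2l-2}\big).$$

All products therefore lie in the span of the $2m-1$ functions $g_k-g_{k-2}$, $2\le k\le2m$. Taking tensor products gives the upper bound.

The functions $\sin x,\dots,\sin mx$ span $\sin x$ times the polynomials of degree less than $m$ in $\cos x$. Their products span a space of dimension exactly $2m-1$, and dimensions multiply under tensor products. ∎

**Proof of Corollary 2.** Let $V'_\lambda$ and $V''_\lambda$ be the spaces of the polygon and of the box at cutoff $\lambda$. Then

$$V'_{\lambda/2}\otimes V''_{\lambda/2}\subset V\subset V'_\lambda\otimes V''_\lambda .$$

Square these spaces and apply Theorems 1 and 2. This gives $R\asymp\lambda^4\lambda^{D-2}\asymp M^{1+2/D}$. ∎

**Proof of Corollary 3.** For an alcove, Theorems 1 and 3(a) give $R/M\to2^D$.

Conversely, suppose that $\rho=2^D$. By Theorem 3(b), every analytic piece of the boundary is flat. The boundary then lies in finitely many hyperplanes, so the Lipschitz domain $\Omega$ is a polytope. By Theorem 3(c), each of its dihedral angles has the form $\pi/n$. A connected Lipschitz polytope with no reflex dihedral angle is convex. Hence $\Omega$ is an alcove. ∎
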